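\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress,sort]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Address: When Gradient Descent\\ Provably Trains a Minimal Slot Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slot memory relieves oversquashing when each source gets its own row and each target learns where that row is. Such addresses are known to exist. We ask whether training finds them. On Two-Radius with fixed one-hot payloads, we minimize \emph{leakage}, the attention that misses the correct source, plus weight decay. We prove that every approximate second-order stationary point routes all $n$ associations correctly in two settings. The first has binary identifiers, $M=n$ rows, addresses of dimension $\log_2 n$ and decay $n^{-\gamma}$, for fixed $\gamma>3$ and $n$ a sufficiently large power of two. The second has one-hot identifiers, any $M\ge n\ge3$ and any positive decay up to $c_0/(M\log M)^2$. In both, gradient descent on a single graph solves all $n!$ instances from almost every initialization, even with the fewest rows possible. Perturbed gradient descent does so in time polynomial in the memory size, the inverse decay and the initial norm. For one-hot identifiers, large $n$ and polynomially small decay, bad local minima appear if row normalization is replaced by the joint normalization of linear attention, or leakage by cross-entropy.
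\end{abstract}

\section{Introduction}

Message-passing networks lose information when many signals cross a narrow cut \citep{alon2021}. The Two-Radius task shows that this can happen at distance two, where a pooled virtual node helps little \citep{mishayev2025}. Marcoccia \citep{marcoccia2026} replaces the pooled state by an \emph{addressable} memory with $M$ rows. That work shows that addresses of dimension $O(\log M)$ can select the rows, both in cross-attention slots and in a bilinear memory.

Those guarantees come from weights set by hand, and a large pooled node can represent the same solution. The case for explicit addresses therefore depends on whether they can be learned. Two questions are left open in \citep{marcoccia2026}: whether training finds the assignment of sources to rows, and how the two realizations differ under optimization.

There is reason to expect failure. Writes and reads must agree on a convention that neither is given. Two sources can end up in one row while a third occupies two, and then no small change of the attention weights helps. The problem is a Lewis signaling game \citep{lewis1969}, where such configurations are known to trap the standard evolutionary and reinforcement dynamics \citep{pawlowitsch2008,hu2011}.

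We show that, for a slot memory with binary or one-hot identifiers trained on its leakage, suitable weight decay removes all of these traps. No spare rows, balancing loss or special initialization are needed.

\paragraph{Contributions.}
All results concern Two-Radius with fixed payloads and separate write and read parameters.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Compact addresses can be learned.} With $n=2^p$ large, $M=n$ rows, $p$-dimensional addresses and decay $n^{-\gamma}$, $\gamma>3$, every approximate second-order stationary point has leakage $O(n^{-\gamma}\log^2n)$ at every target (Theorem~\ref{thm:binary}).
\item \textbf{A guarantee at every size.} With one-hot identifiers, every such point routes correctly for all $M\ge n\ge3$ and all sufficiently small positive decay, with or without private anchors (Theorem~\ref{thm:onehot}). Both theorems give global convergence of training (Corollary~\ref{cor:train}).
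\item \textbf{The normalization and the loss matter.} For large $n$ and the same one-hot inputs, joint normalization has strict local minima that lose half of the targets. Cross-entropy has poor local minima however many rows are added (Section~\ref{sec:traps}).
\end{itemize}

\section{Slot Memories and the Routing Objective}

\paragraph{Two-Radius.}
There are $n$ sources and $n$ targets. Source $i$ holds the label $\pi(i)$ for a permutation $\pi$, encoded as the one-hot payload $v_i=e_{\pi(i)}$. Target $j$ must output $\pi(j)$.

\paragraph{The memory.}
Source $i$ has a fixed code $k_i$ and row $m$ a fixed code $b_m$. The trainable parameters $\theta$ are a write address $a_m$ for each row and a read query $q_j$ for each target identifier. The row-normalized memory of \citep{marcoccia2026} then computes
\begin{equation}
W_{mi}=\frac{e^{\ip{a_m}{k_i}}}{\sum_{i'}e^{\ip{a_m}{k_{i'}}}},\qquad
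R_{jm}=\frac{e^{\ip{q_j}{b_m}}}{\sum_{m'}e^{\ip{q_j}{b_{m'}}}},\qquad
o_j=\sum_{m,i}R_{jm}W_{mi}v_i .
\label{eq:model}
\end{equation}
With \emph{binary codes}, $n=M=2^p$ and both $(k_i)$ and $(b_m)$ enumerate $\{\pm1\}^p$. With \emph{one-hot codes}, they are the standard bases of $\R^n$ and $\R^M$.

\paragraph{Leakage.}
The leakage of target $j$ is $\varepsilon_j=1-\ip{o_j}{v_j}=1-(RW)_{jj}$. It is the probability that a label drawn from $o_j$ is wrong. We train on
\begin{equation}
F_\lambda(\theta)=\sum_{j=1}^n\varepsilon_j+\frac\lambda2\|\theta\|^2 .
\label{eq:loss}
\end{equation}
This function does not depend on $\pi$, so one labeled graph supplies it exactly. If every $\varepsilon_j<1/2$, the largest coordinate of $o_j$ is the correct label in every instance. In that case $RW$ is strictly diagonally dominant and has rank $n$. So $M\ge n$ is necessary for this level of accuracy.

\paragraph{The obstacle.}
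Let $n-1$ targets read one row, which stores the average of their sources. Let the last target spread its read over all other rows, each of which stores the last source. The mean leakage is $1-2/n$. Yet this is a local minimum of total leakage over stochastic matrices: moving weight within the supports changes nothing, and moving weight off them costs at first order. Extra rows do not remove it.

\begin{definition}[Settled points]
A parameter $\theta$ is \emph{settled} if $\|\nabla F_\lambda(\theta)\|\le\lambda$ and $\nabla^2F_\lambda(\theta)\succeq-\lambda I$.
\end{definition}

Every local minimum of $F_\lambda$ is settled. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is natural and $L=\log(1/\lambda)$.

\section{Training Finds the Addresses}

\subsection{Compact addresses}

\begin{theorem}[Binary codes]
\label{thm:binary}
For every $\gamma>3$ there is $p_0$ such that the following holds for $p\ge p_0$. With binary codes, $M=n=2^p$ and $\lambda=n^{-\gamma}$, every settled point satisfies
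\[
\varepsilon_j\le40\,p\lambda L=O(n^{-\gamma}\log^2n)\qquad\text{for all }j.
\]
\end{theorem}

This memory has $2n\log_2n$ trainable parameters and no spare row. Other values of $n$ can be padded with dummy source--target pairs, which at most doubles the number of rows.

\paragraph{Proof sketch.}
Concentrating a softmax on one vertex of the cube takes parameters of $\ell_1$ norm at least of order $p\log p$. If a target does this for a row that favors another source, a $2\times2$ block of the Hessian bounds the same norm by $O(L)=O(p)$. So strong attention is always mutual. It follows that some targets and rows are matched almost perfectly, and that all other pairs carry almost nothing. An entropy identity then shows that the unmatched targets and rows have bounded parameters on average. One unmatched target and one unmatched row therefore attend to each other with weights $n^{-1-o(1)}$, which is too much for an unmatched pair. The full proof is in Appendix~\ref{app:binary}.

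\subsection{One-hot identifiers}

One-hot identifiers are the encoding of the original benchmark \citep{mishayev2025}. For them we can treat every size and arbitrarily weak decay.

\begin{theorem}[One-hot codes]
\label{thm:onehot}
There is an absolute constant $c_0>0$ such that, with one-hot codes, $M\ge n\ge3$ and $0<\lambda\le c_0/(M\log M)^2$, every settled point satisfies
\[
\varepsilon_j\le M\sqrt\lambda<\tfrac12\qquad\text{for all }j.
\]
The same holds if each write softmax has a private anchor with payload zero and a trainable logit included in $\theta$.
\end{theorem}

For $M=O(n)$ and no anchors, the range of $\lambda$ is optimal up to the logarithmic factor. Indeed $\theta=0$ is a critical point at which the Hessian of total leakage has norm $1/(nM)$. It is thus a strict local minimum of $F_\lambda$ when $\lambda>1/(nM)$.

\paragraph{Proof sketch.}
Here a target can remain attached to a row that stores another source. The Hessian forces that row to suppress the target's source faster than the target suppresses its other options. As a result, an unmatched target retrieves much less than $\sqrt\lambda$ of its payload, and still gives every row much more than $\sqrt\lambda$ of its attention. The same holds for an unmatched row. Each is then a far better partner for the other than its current choice, which contradicts stationarity (Appendix~\ref{app:onehot}).

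\subsection{From the landscape to training}

\begin{corollary}[Global convergence from one graph]
\label{cor:train}
Under the assumptions of either theorem, minimize \eqref{eq:loss} on any single Two-Radius graph.
(i) There is $\beta=\mathrm{poly}(M)$ such that gradient descent with a constant step below $1/\beta$ converges, from Lebesgue-almost every initialization, to a memory that solves all $n!$ instances.
(ii) From every initialization $\theta_0$, perturbed gradient descent \citep{jin2017} returns such a memory with probability at least $1-\delta$ after $\mathrm{poly}(M,1/\lambda,\|\theta_0\|,\log(1/\delta))$ steps.
\end{corollary}

Both methods reach settled points by standard results (Appendix~\ref{app:train}). Both theorems allow $1/\lambda=\mathrm{poly}(M)$.

\section{What the Guarantee Depends On}
\label{sec:traps}

We use one-hot codes in this section, and write $A_{mi}=\ip{a_m}{k_i}$ and $B_{jm}=\ip{q_j}{b_m}$. The proofs are in Appendix~\ref{app:traps}.

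\paragraph{The normalization.}
The second realization in \citep{marcoccia2026} normalizes once, after the read, as linear attention does \citep{katharopoulos2020}. With exponential features it outputs
\begin{equation}
o_j=\frac{\sum_{m,i}e^{B_{jm}+A_{mi}}v_i}{\sum_{m,i}e^{B_{jm}+A_{mi}}}.
\label{eq:joint}
\end{equation}
This is \eqref{eq:model} with $R_{jm}\propto e^{B_{jm}}Z_m$, where $Z_m=\sum_ie^{A_{mi}}$ is the support of row $m$. The two memories therefore represent exactly the same routings.

\begin{theorem}[Joint normalization has traps]
\label{thm:joint}
Fix $\gamma>2$. For all sufficiently large $n$, with $M=n$ and $\lambda=n^{-\gamma}$, the objective \eqref{eq:loss} for the memory \eqref{eq:joint} has a strict local minimum at which $\lceil n/2\rceil$ targets put weight $o(1/n)$ on their own source.
\end{theorem}

Theorem~\ref{thm:onehot} applies at these values of $n$, $M$ and $\lambda$. The difference lies in what a small query does. Under row normalization it visits all rows, including the free ones. Under joint normalization it follows the support, which the occupied rows dominate.

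\paragraph{The loss.}
Cross-entropy prefers sharing a row to abandoning a target, and this makes collisions stable.

\begin{theorem}[Cross-entropy has traps at every width]
\label{thm:ce}
Fix $\gamma>2$ and an integer $k\ge2$. Let $n$ be a sufficiently large multiple of $k$, let $M\ge n$ and let $\lambda=M^{-\gamma}$. For the slot memory \eqref{eq:model}, the objective $-\sum_j\log(1-\varepsilon_j)+\frac\lambda2\|\theta\|^2$ has a local minimum with mean leakage at least $1-1/k$.
\end{theorem}

\section{Related Work}

\paragraph{Addressable memory.}
The task is due to Mishayev et al.\ \citep{mishayev2025}. The two normalizations, the anchors and the rank bound are taken from Marcoccia \citep{marcoccia2026}, whose slots follow latent-array attention \citep{lee2019set,jaegle2021}. Binary codes make the softmax factorize, as in product keys \citep{lample2019}. Learned bit addresses are studied empirically in \citep{dennis2026}. Training analyses of token selection \citep{tarzanagh2023,wang2024} concern a query that attends to its source directly. With a memory in between, two softmaxes must also agree on a row.

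\paragraph{Signaling games.}
The function $\operatorname{tr}(RW)/n$ is the payoff of the Lewis game with $n$ equiprobable states and $M$ signals \citep{lewis1969}. The obstacle described above is its well-known partial pooling equilibrium. For $n\ge3$, partial pooling attracts a set of positive measure under replicator dynamics \citep{pawlowitsch2008}. Urn-type reinforcement succeeds almost surely with two states and two signals \citep{argiento2009}, and can fail in larger games \citep{hu2011}. Rules that re-randomize after a failure can reach perfect signaling \citep{barrett2009}. For softmax gradient play in potential games, the general guarantees concern Nash equilibria \citep{zhang2022}, and these include partial pooling. We know of no earlier proof that a gradient method reaches a nearly perfect signaling system from almost every start for general $n$.

\paragraph{Benign landscapes.}
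We follow the strict-saddle program \citep{ge2015,jin2017,lee2019}: classify the second-order stationary points, then apply a general algorithm. The algorithmic step is taken from that work. Our contribution is the classification.

\section{Discussion and Conclusion}

In the two settings studied here, the addresses of a minimal slot memory can be learned by local search from essentially any starting point. Weight decay keeps the attention of unmatched targets spread out, and row normalization lets that attention reach the free rows. A jointly normalized memory with the same expressive power lacks this property.

The constants are not practical: the proofs give a very large $p_0$ and a very small $c_0$. We do not cover tied write and read addresses, learned payload maps, freshly sampled keys or $\lambda=0$. The negative results show that traps exist, and do not say how often a random initialization finds them.

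\section*{Reproducibility Statement}
The paper has no experiments. Appendices~\ref{app:common}--\ref{app:traps} contain all proofs.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

\begin{thebibliography}{99}\small
\bibitem{alon2021} U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. \emph{ICLR}, 2021.
\bibitem{mishayev2025} Y. Mishayev, Y. Sverdlov, T. Amir and N. Dym. Short-range oversquashing. arXiv:2511.20406, 2025.
\bibitem{marcoccia2026} F. Marcoccia. Escaping oversquashing: Addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.
\bibitem{lewis1969} D. Lewis. \emph{Convention}. Harvard University Press, 1969.
\bibitem{pawlowitsch2008} C. Pawlowitsch. Why evolution does not always lead to an optimal signaling system. \emph{Games Econ. Behav.} 63, 2008.
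\bibitem{hu2011} Y. Hu, B. Skyrms and P. Tarr\`es. Reinforcement learning in signaling game. arXiv:1103.5818, 2011.
\bibitem{jin2017} C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{katharopoulos2020} A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs. \emph{ICML}, 2020.
\bibitem{lee2019set} J. Lee et al. Set Transformer. \emph{ICML}, 2019.
\bibitem{jaegle2021} A. Jaegle et al. Perceiver: General perception with iterative attention. \emph{ICML}, 2021.
\bibitem{lample2019} G. Lample et al. Large memory layers with product keys. \emph{NeurIPS}, 2019.
\bibitem{dennis2026} S. Dennis, R. Patil, H. Guo and K. Shabahang. Direct access attention. arXiv:2611.38402, 2026.
\bibitem{tarzanagh2023} D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak. Max-margin token selection in attention mechanism. \emph{NeurIPS}, 2023.
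\bibitem{wang2024} Z. Wang, S. Wei, D. Hsu and J. D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. \emph{ICML}, 2024.
\bibitem{argiento2009} R. Argiento, R. Pemantle, B. Skyrms and S. Volkov. Learning to signal: Analysis of a micro-level reinforcement model. \emph{Stochastic Process. Appl.} 119, 2009.
\bibitem{barrett2009} J. Barrett and K. Zollman. The role of forgetting in the evolution and learning of language. \emph{J. Exp. Theor. Artif. Intell.} 21, 2009.
\bibitem{zhang2022} R. Zhang, J. Mei, B. Dai, D. Schuurmans and N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. \emph{NeurIPS}, 2022.
\bibitem{ge2015} R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{lee2019} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
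\bibitem{absil2005} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\end{thebibliography}

\appendix

\section{Common Notation}
\label{app:common}

The \emph{flow} of the pair $(j,m)$ is $x_{jm}=R_{jm}W_{mj}$. With $U=\sum_{j,m}x_{jm}$ we have $F_\lambda=n-U+\frac\lambda2\|\theta\|^2$.

Identify source $j$ with target $j$, and call targets and rows \emph{selectors}. A selector has a parameter block $\phi$ and a distribution $P$ over its \emph{options}, the selectors on the other side. The \emph{reward} $\rho(z)\le1$ of option $z$ is the probability that $z$ assigns back to the selector. Thus the flow to $z$ is $x(z)=P(z)\rho(z)$. The \emph{value} of the selector is $u=\sum_zx(z)\le1$. The lemmas below hold equally with targets and rows exchanged.

At a settled point,
\begin{equation}
g:=\nabla U/\lambda\ \text{ satisfies }\ \|g-\theta\|\le1,\qquad Q:=2\lambda I-\nabla^2U\succeq0 .
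\label{eq:settled}
\end{equation}
For directions $v,v'$ in different blocks, Cauchy--Schwarz for $Q$ gives
\begin{equation}
(v^\top\nabla^2U\,v')^2\le(v^\top Qv)\,(v'^\top Qv').
\label{eq:cs}
\end{equation}
The only term of $U$ that depends on both $q_j$ and $a_m$ is $x_{jm}$.

\section{Proof of Theorem~\ref{thm:binary}}
\label{app:binary}

Fix a settled point and identify selectors with their codes. Asymptotic notation refers to $p\to\infty$ with $\gamma$ fixed, so $L=\Theta(p)$.

\subsection{Coordinates}

The distribution of a selector is a product measure with mean $y=\tanh\phi$. Its \emph{mode} is $z^*=\operatorname{sign}\phi$, with $\operatorname{sign}0=1$. Put
\[
\nu_\ell=P(z_\ell\ne z^*_\ell)=\frac1{1+e^{2|\phi_\ell|}},\qquad N=\sum_\ell\nu_\ell,\qquad X_\ell=\sum_{z:\,z_\ell\ne z^*_\ell}x(z)\le\nu_\ell .
\]
Then $1-P(z^*)\le N\le-\log P(z^*)$. Since $|\phi_\ell|\ge\frac12\log\frac1{2\nu_\ell}$, Jensen's inequality gives
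\begin{equation}
\|\phi\|_1\ge\frac p2\log\frac p{2N}.
\label{eq:jensen}
\end{equation}
Differentiating, with $\nabla_\phi\log P(z)=z-y$, we get
\begin{gather}
\nabla_\phi U=\sum_zx(z)(z-y),\qquad z^*_\ell\,\lambda g_\ell=2(\nu_\ell u-X_\ell),\label{eq:grad}\\
\nabla_\phi^2U=\sum_zx(z)(z-y)(z-y)^\top-u\operatorname{diag}(1-y_\ell^2),\label{eq:hess}\\
\nabla_{q_j}\nabla_{a_m}^\top U=x_{jm}\,(m-y_j)(j-y_m)^\top.\label{eq:cross}
\end{gather}
Here $1-y_\ell^2\le4\nu_\ell$, and the diagonal entries of \eqref{eq:hess} equal $-2y_\ell\lambda g_\ell$.

By \eqref{eq:grad}, $|g_\ell|\le2e^{-2|\phi_\ell|}/\lambda$. If $|\phi_\ell|>L$, this gives $|g_\ell|\le2\lambda$, contrary to $|g_\ell-\phi_\ell|\le1$. Hence $|g_\ell|\le2L$, and
\begin{equation}
|\nu_\ell u-X_\ell|\le\lambda L,\qquad\text{every diagonal entry of $Q$ is at most }5\lambda L .
\label{eq:basic}
\end{equation}

A selector \emph{opposes} $z$ if some coordinate $z_\ell$ has probability at most $1/2$ under $P$. For that coordinate, $|z_\ell-y_\ell|\ge1$. A selector opposes every option other than its mode.

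\subsection{Strong attention is mutual}

\begin{lemma}
\label{lem:mutual}
If $R_{jm}\ge9/10$, then row $m$ does not oppose $j$.
\end{lemma}

\begin{proof}
Use the notation above for target $j$. Its mode is $m$ and $N\le1/9$. Each $\nu_\ell\le1/10$, so $|\phi_\ell|\ge\frac12\log9>1$. By \eqref{eq:settled} and \eqref{eq:grad},
\[
2(\nu_\ell u-X_\ell)\ge\lambda(|\phi_\ell|-1)>0 .
\]
In particular $x_{jm}\ge u-\sum_\ell X_\ell\ge(1-N)u\ge u/2$. Summing the display over $\ell$ and using \eqref{eq:jensen} also gives
\begin{equation}
Nu\ge\tfrac15\lambda p\log p .
\label{eq:Nu}
\end{equation}

Suppose that row $m$ opposes $j$ in some coordinate, and let $v'$ be the corresponding unit vector in the block $a_m$. Let $v$ be the vector $m$ in the block $q_j$. The first term of \eqref{eq:hess} is positive semidefinite, so $v^\top Qv\le2\lambda p+4Nu\le5Nu$. Since $\ip m{m-y_j}=2N$, \eqref{eq:cross} gives $|v^\top\nabla^2U\,v'|\ge2Nx_{jm}\ge Nu$. By \eqref{eq:cs} and \eqref{eq:basic}, $Nu\le25\lambda L=O(\lambda p)$. This contradicts \eqref{eq:Nu}.
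\end{proof}

Call a pair \emph{matched} if its flow exceeds $1/2$. Matched pairs are disjoint. A selector is matched if it belongs to such a pair.

\begin{lemma}
\label{lem:gap}
Every pair that is not matched has flow at most $\tau':=200p^2n\lambda L=n^{1-\gamma+o(1)}$. The mode of a matched selector is its partner, and $\nu_\ell\le20\lambda L$ for all $\ell$.
\end{lemma}

\begin{proof}
Put $\tau=25p\lambda L$. If $m$ opposes $j$, then $R_{jm}<9/10$ by Lemma~\ref{lem:mutual}. Some coordinate of $m$ therefore has probability below $1-\frac1{10p}$ under $R_{j\cdot}$, and for it $|m_\ell-y_{j\ell}|\ge\frac1{5p}$. An entry of \eqref{eq:cross} then has size at least $x_{jm}/(5p)$. By \eqref{eq:cs} and \eqref{eq:basic}, $x_{jm}\le\tau$. The same holds if $j$ opposes $m$.

Now let $x=x_{jm}>\tau$. Then $j$ and $m$ are each other's modes, and all their other flows are at most $\tau$. For both selectors, \eqref{eq:basic} yields $\nu_\ell x\le\nu_\ell u\le n\tau+\lambda L\le2n\tau$. Since $1-x$ is at most the sum of their $2p$ numbers $\nu_\ell$, we get $x(1-x)\le4pn\tau$. So $\min(x,1-x)\le8pn\tau=\tau'$. This proves the first claim, and shows that a matched selector has $u\ge1-\tau'\ge19/20$.

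A matched selector opposes all options but its partner. Their rewards are below $9/10$ by Lemma~\ref{lem:mutual}, so $X_\ell\le\frac9{10}\nu_\ell$. Now \eqref{eq:basic} gives $\nu_\ell/20\le\lambda L$.
\end{proof}

\subsection{No selector is left unmatched}

Let $H\le\log n$ be the entropy of $P$. Since $\log P(z)-\ip\phi z$ does not depend on $z$,
\begin{equation}
\ip\phi{z-y}=\log P(z)+H\le\log n .
\label{eq:entropy}
\end{equation}

\begin{lemma}
\label{lem:pull}
Every unmatched selector satisfies
\[
G:=\sum_{z\ \mathrm{matched}}x(z)\ip\phi{z-y}\le\lambda\big(\tfrac12\|\phi\|^2+1\big).
\]
\end{lemma}

\begin{proof}
For a matched option $z$, let $d\ge1$ be the Hamming distance between its partner and our selector. Lemma~\ref{lem:gap} gives $\rho(z)\le(20\lambda L)^d$. Partners are distinct, so at most $p$ options have $d=1$.

If $P(z^*)\le p^{-4}$, then \eqref{eq:entropy} gives
\[
G\le\big(p\cdot p^{-4}\cdot20\lambda L+(20\lambda L)^2\big)\log n=o(\lambda).
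\]
Otherwise $N\le4\log p$, and \eqref{eq:jensen} gives $\|\phi\|\ge\frac13\sqrt p\log p$. The sequences $\phi_\ell^2$ and $\nu_\ell$ are oppositely ordered. By Chebyshev's sum inequality,
\[
\operatorname{Var}_P\ip\phi z\le4\sum_\ell\phi_\ell^2\nu_\ell\le4\|\phi\|^2N/p .
\]
Therefore
\[
G\le20\lambda L\;\mathbb E_P|\ip\phi{z-y}|\le40\lambda L\|\phi\|\sqrt{N/p}\le\frac{240L}{p\sqrt{\log p}}\,\lambda\|\phi\|^2=o(\lambda\|\phi\|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Suppose that $k\ge1$ targets are unmatched. Since $M=n$, exactly $k$ rows are unmatched. Let $T^2$ be the sum of $\|\phi\|^2$ over these $2k$ selectors. By \eqref{eq:settled} and \eqref{eq:grad},
\[
\lambda(T^2-T)\le\sum_{\text{unmatched selectors}}\ \sum_zx(z)\ip\phi{z-y}.
\]
A pair of two unmatched selectors appears twice on the right. By \eqref{eq:entropy}, its total contribution is
\[
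x_{jm}(\log x_{jm}+H_j+H_m)\le x_{jm}\log(\tau'n^2)\le0,
\]
where we used $\gamma>3$. The remaining terms add up to at most $\lambda(T^2/2+2k)$ by Lemma~\ref{lem:pull}. Hence $T^2\le2T+4k\le T^2/2+2+4k$, so $T^2\le12k$.

Some unmatched target and some unmatched row therefore both have $\|\phi\|^2\le12$. Each gives every option probability at least $e^{-2\|\phi\|_1}/n\ge e^{-2\sqrt{12p}}/n$. Their flow is at least $n^{-2-o(1)}>\tau'$, contrary to Lemma~\ref{lem:gap}.

So every target $j$ is matched to some row $m$. By Lemma~\ref{lem:gap}, $\varepsilon_j\le1-x_{jm}\le2p\cdot20\lambda L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:onehot}}
\label{app:onehot}

Fix a settled point and put $\eta=\lambda L$. In this section $\lesssim$ hides an absolute constant, and $a\ll b$ means that $a/b\to0$ as $c_0\to0$, uniformly in everything else. The assumption on $\lambda$ gives
\begin{equation}
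\sqrt\lambda\ll\frac1{ML},\qquad M\eta\ll\sqrt\lambda,\qquad\eta^{4/7}\ll\sqrt\lambda .
\label{eq:scales}
\end{equation}
An anchor is treated as one more option, with reward zero. Every selector has $K$ options, where $3\le K\le M+1$.

\subsection{Local conditions}

Write $g(z)$ for the entry of $g$ belonging to option $z$ of a selector. Differentiation and \eqref{eq:settled} give
\begin{equation}
\lambda g(z)=P(z)(\rho(z)-u),\qquad\sum_zg(z)=0,\qquad
\Big|\log\frac{P(z)}{P(z')}-g(z)+g(z')\Big|\le2 .
\label{eq:first}
\end{equation}
For a direction $v$ in the selector's block, with $\bar v=\sum_zP(z)v(z)$,
\begin{equation}
v^\top\nabla^2U\,v=\lambda\sum_zg(z)(v(z)-\bar v)^2 .
\label{eq:second}
\end{equation}
For a pair $(j,m)$, put $r=R_{jm}$ and $w=W_{mj}$. Let $s$ be the entry of $g$ for option $m$ of target $j$, and $t$ the entry for option $j$ of row $m$. Since $u_j\ge rw$,
\begin{equation}
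\lambda s\le r(1-r)w .
\label{eq:s}
\end{equation}

\begin{lemma}
\label{lem:local}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item All entries satisfy $|g(z)|\lesssim L$.
\item Each selector has at most one option with $g(z)>2$.
\item For every pair,
\[
\big(r(1-r)w(1-w)/\lambda\big)^2\le\big(2-s(1-2r)\big)\big(2-t(1-2w)\big),
\]
and both factors on the right are nonnegative. In particular, $r(1-r)w(1-w)\lesssim\eta$.
\item If $r>1/2$, then $1-r\gtrsim e^{-\frac32\max(s,0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $S=\max_z|g(z)|\ge1$, and let $z$ minimize $g$. The entries sum to zero, so $g(z)\le-S/K$ and their range is at least $S$. By \eqref{eq:first}, $\lambda/K\le P(z)\le e^{2-S}$. Hence $S\le2+\log(K/\lambda)\lesssim L$.

(b) If there were two, choose $v\ne0$ supported on them with $\bar v=0$. Then \eqref{eq:second} contradicts $Q\succeq0$.

(c) By \eqref{eq:second}, the two diagonal entries of $\nabla^2U$ are $\lambda s(1-2r)$ and $\lambda t(1-2w)$. The mixed entry is $r(1-r)w(1-w)$. Apply \eqref{eq:cs}, then (a).

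(d) As $K\ge3$ and the entries sum to zero, some other option has $g(z)\ge-\max(s,0)/2$. Apply \eqref{eq:first}.
\end{proof}

\subsection{Attention that is not returned}

\begin{lemma}
\label{lem:onesided}
Suppose $r>1/2\ge w$. Then either $w\lesssim\eta$, or $s>10$ and $w\lesssim e^{-2s}$. In both cases $w\lesssim\eta^{4/7}$.
\end{lemma}

\begin{proof}
Parts (c) and (d) of Lemma~\ref{lem:local} give
\begin{equation}
w\lesssim\eta\,e^{\frac32\max(s,0)} .
\label{eq:w}
\end{equation}
This settles the case $s\le10$, so let $s>10$. By \eqref{eq:s} and Lemma~\ref{lem:local}(c),
$s^2(1-w)^2\le(2+s)(2-t(1-2w))$. Since $s^2/(2+s)\ge s-2$,
\[
-t(1-2w)\ge(s-2)(1-w)^2-2=(s-6)(1-2w)+2(1-2w)^2+(s-10)w^2 .
\]
This excludes $w=1/2$ and gives $t\le6-s$. We have shown that, for any pair,
\begin{equation}
r>\tfrac12\ge w\ \text{ and }\ s>10\quad\Longrightarrow\quad t\le6-s<0 .
\label{eq:push}
\end{equation}

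Since $t<0$, the value of row $m$ satisfies $u_m>r>1/2$. Consider any option $i$ of row $m$ with a positive entry of $g$. Its reward exceeds $u_m$, so it is not the anchor and $R_{im}>1/2$.

If some such $i$ has $W_{mi}\le1/2$, then \eqref{eq:push}, applied to $(i,m)$, forces the read entry of that pair to be at most $10$. Then \eqref{eq:w} gives $W_{mi}\lesssim\eta$, and \eqref{eq:first} gives $w\le e^2W_{mi}\lesssim\eta$.

Otherwise every such $i$ has $W_{mi}>1/2$, so there is exactly one. Its entry is at least $|t|$, because the entries sum to zero. Thus $w\le e^{2-2|t|}\lesssim e^{-2s}$. Multiplying the cube of this bound by the fourth power of \eqref{eq:w} yields $w^7\lesssim\eta^4$.
\end{proof}

In this section, call a pair \emph{matched} if $r>1/2$ and $w>1/2$. Matched pairs are again disjoint. The \emph{favorite} of a selector is an option maximizing $g(z)$. Its entry is nonnegative, so its reward is at least $u>0$ and it is not an anchor. By \eqref{eq:first}, its probability is $\gtrsim1/M$.

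\begin{lemma}
\label{lem:explore}
For an unmatched selector, the value and the reward of the favorite are both $\ll\sqrt\lambda$. Every option has probability $\gg\sqrt\lambda$.
\end{lemma}

\begin{proof}
Let the selector be a target $j$ with favorite $m$, so $r\gtrsim1/M$ and $u_j\le w$. If $w>1/2$, then $r\le1/2$, and Lemma~\ref{lem:onesided} with the roles exchanged gives $r\lesssim\eta^{4/7}\ll1/M$. This is impossible, so $w\le1/2$. If $r\le1/2$, Lemma~\ref{lem:local}(c) gives $w\lesssim M\eta$. If $r>1/2$, Lemma~\ref{lem:onesided} gives $w\lesssim\eta^{4/7}$. By \eqref{eq:scales}, $u_j\le w\ll\sqrt\lambda$.

For the second claim, let $z$ minimize $g$. If $g(z)\le-1$, then \eqref{eq:first} gives $P(z)\ge\lambda/u_j\gg\sqrt\lambda$, and every option has probability at least $e^{-2}P(z)$.

Otherwise all options except $m$ have entries in $(-1,2]$, by Lemma~\ref{lem:local}(b). Each of them then has probability
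\begin{equation}
\gtrsim\max\{(1-r)/M,\ re^{-s}\}.
\label{eq:two}
\end{equation}
Since $r\gg\sqrt\lambda$, it remains to show that \eqref{eq:two} is $\gg\sqrt\lambda$. This is clear if $r\le1/2$, or if $r>1/2$ and $s\le L/4$. So assume $r>1/2$ and $s>L/4$. By \eqref{eq:s}, $(1-r)w\gtrsim\eta$. Lemma~\ref{lem:onesided} leaves two cases. If $w\lesssim\eta$, then $(1-r)/M\gtrsim1/M$. If $w\lesssim e^{-2s}$, then $re^{-s}\gtrsim\sqrt{\lambda L}$. Both bounds are $\gg\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onehot}]
Suppose that target $j$ is unmatched. Since $M\ge n$, some row $m$ is unmatched too. For this pair, Lemma~\ref{lem:explore} gives $r,w\gg\sqrt\lambda\gg u_j$. So $s=r(w-u_j)/\lambda>2$, and $m$ is the favorite of $j$ by Lemma~\ref{lem:local}(b). Lemma~\ref{lem:explore} now gives $w\ll\sqrt\lambda$, a contradiction.

Thus every target is matched. Every pair that is not matched has flow $\lesssim\eta^{4/7}$, by Lemmas~\ref{lem:local}(c) and~\ref{lem:onesided}. For a matched pair $(j,m)$, this and \eqref{eq:first} give
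\[
\tfrac12(1-r)\le w-rw=(w-u_j)+(u_j-rw)\lesssim\eta+M\eta^{4/7}.
\]
The same bound holds for $1-w$. Hence $\varepsilon_j\le1-rw\lesssim M\eta^{4/7}\ll M\sqrt\lambda\ll1$.
\end{proof}

\paragraph{The origin.}
Without anchors, all rewards of a selector are equal at $\theta=0$. So the gradient of $U$ and the blocks \eqref{eq:second} vanish. The mixed block is $\frac1{nM}$ times the tensor product of two centering projections. This gives the Hessian norm stated after the theorem.

\section{Proof of Corollary~\ref{cor:train}}
\label{app:train}

The codes have norm at most $\sqrt M$. The second and third derivatives of $F_\lambda$ are therefore bounded everywhere, in operator norm, by some $\beta=\mathrm{poly}(M)\ge1$. The function $F_\lambda$ is also nonnegative, real analytic and coercive.

(i) With a step below $1/\beta$, the iterates decrease $F_\lambda$ and stay bounded. Bounded gradient descent iterates with such a step converge to a critical point when the function is analytic \citep{absil2005}. The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{lee2019}. So the limit is settled for almost every initialization.

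(ii) Consider a function on $\R^d$ whose gradient and Hessian are $\beta$-Lipschitz, with initial suboptimality at most $\Delta$, and let $\epsilon\le\beta$. By \citep[Theorem~3]{jin2017}, with probability $1-\delta$, perturbed gradient descent outputs a point with gradient norm at most $\epsilon$ and Hessian $\succeq-\sqrt{\beta\epsilon}\,I$ within
\[
O\big(\beta\Delta\epsilon^{-2}\log^4(d\beta\Delta/(\epsilon^2\delta))\big)
\]
steps. Take $\epsilon=\lambda^2/\beta$ and $\Delta=n+\frac\lambda2\|\theta_0\|^2$. The output is then settled. \qed

\section{Proofs for Section~\ref{sec:traps}}
\label{app:traps}

Asymptotic notation refers to $n\to\infty$ with the constants of each theorem fixed. We write $a\asymp b$ for $a=\Theta(b)$, and $u_j=1-\varepsilon_j$.

\subsection{Proof of Theorem~\ref{thm:joint}}

Now $R_{jm}\propto e^{B_{jm}}Z_m$. Target $j$ applies one softmax to the paths $(m,i)$, with logits $B_{jm}+A_{mi}$ and probabilities $R_{jm}W_{mi}$. Hence
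\begin{equation}
\frac{\partial U}{\partial B_{jm}}=R_{jm}(W_{mj}-u_j),\qquad
\frac{\partial U}{\partial A_{mi}}=W_{mi}\Big(R_{im}-\sum_jR_{jm}u_j\Big).
\label{eq:jointgrad}
\end{equation}

\paragraph{A symmetric box.}
Let $J=\{1,\dots,\lfloor n/2\rfloor\}$. Consider the subspace of parameters invariant under all simultaneous permutations of sources, rows and targets that preserve $J$. Write $\alpha=A_{mm}$ and $\beta=B_{mm}$ for $m\in J$. Restrict $e^\alpha$ and $e^\beta$ to $[n/(\lambda L^2),\,n/\lambda]$, and all other entries to $[-1,1]$. Then $\alpha,\beta\asymp L$, and $e^{-\alpha},e^{-\beta}\le\delta:=\lambda L^2/n=o(\lambda)$. Throughout this box:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $W_{mi}\asymp e^{-\alpha}$ for $m\in J$ and $i\ne m$, while $W_{mi}\asymp1/n$ for $m\notin J$.
\item For $j\in J$, we have $R_{jm}\asymp e^{-\beta}$ if $m\in J\setminus\{j\}$, and $R_{jm}\asymp ne^{-\alpha-\beta}$ if $m\notin J$. So $1-x_{jj}=O(n\delta)=o(1)$.
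\item For $j\notin J$, we have $R_{jm}\asymp1/n$ if $m\in J$, and $R_{jm}\asymp e^{-\alpha}$ if $m\notin J$. So $x_{jm}\asymp e^{-\alpha}/n$ and $u_j\asymp e^{-\alpha}$.
\end{itemize}

We claim that $-\nabla F_\lambda$ points strictly inward on every face. For the entries in $[-1,1]$, both expressions in \eqref{eq:jointgrad} are $O(\delta)$, so the decay dominates at $\pm1$. For $m\in J$,
\[
\frac{\partial U}{\partial B_{mm}}=R_{mm}\sum_{m'\ne m}R_{mm'}(W_{mm}-W_{m'm})\asymp ne^{-\beta}.
\]
For $j,m\in J$, symmetry gives $u_j=u_m$ and $R_{jm}=R_{mj}$. Thus $\sum_{j\in J}R_{jm}=1-O(n^2e^{-\alpha-\beta})$. Also $R_{mm}-u_m=R_{mm}(1-W_{mm})-O(ne^{-\alpha-\beta})$. It follows that
\[
\frac{\partial U}{\partial A_{mm}}=W_{mm}\big(R_{mm}(1-W_{mm})+O(n^2e^{-\alpha-\beta})+O(e^{-\alpha})\big)\asymp ne^{-\alpha}.
\]
These two derivatives have order $\lambda L^2$ on the lower faces and $\lambda$ on the upper faces, whereas the decay has order $\lambda L$. This proves the claim.

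A minimizer of $F_\lambda$ on the box is therefore interior to it. The gradient at an invariant point is invariant, so this minimizer is a critical point in the full parameter space.

\paragraph{The Hessian.}
Let $v=(v^A,v^B)$ be any unit direction. It changes the logit of path $(m,i)$ for target $j$ by $v_j(m,i)=v^B_{jm}+v^A_{mi}=O(1)$. Let $\bar v_j$ be the mean of this change under the path distribution. Differentiating the softmax twice as in \eqref{eq:second}, and dropping the negative terms with $i\ne j$, gives
\[
v^\top\nabla^2u_j\,v\le(1-u_j)\sum_mx_{jm}\big(v_j(m,j)-\bar v_j\big)^2 .
\]
For $j\in J$, the sum is at most the variance of $v_j$, which is $O(1-x_{jj})$. These targets contribute $O(n^3\delta^2)=o(\lambda)$ in total. For $j\notin J$, we have $x_{jm}=O(\delta/n)$ and $\bar v_j^2=O(\sum_mR_{jm}^2)=O(1/n)$. Since $\sum_{j,m}v_j(m,j)^2\le2$, these targets contribute $O(\delta)=o(\lambda)$.

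So $\nabla^2F_\lambda\succeq(1-o(1))\lambda I$, and the critical point is a strict local minimum. There $u_j=O(\delta)=o(1/n)$ for all $j\notin J$. \qed

\subsection{Proof of Theorem~\ref{thm:ce}}

Call the first $n/k$ rows \emph{active} and the others \emph{spare}. Put $\kappa=1/(8k)$. Minimize the objective over the closed set where $W_{mi}\le\kappa$ for all spare $m$ and all $i$. This set contains $\theta=0$, and a minimizer exists by coercivity. We show that no constraint is tight at the minimizer.

\paragraph{Every target is served by active rows.}
Split the identifiers into groups of size $k$, one per active row. Give logit $2L$ to the reads and writes between each row and its group, and zero to the rest. This point is feasible, has $u_j\ge(1-M\lambda^2)^2/k$, and has decay term $O(\lambda nL^2)=o(1)$. So the minimizer satisfies $\sum_j\log(ku_j)\ge-o(1)$.

Let $h_j=\max_{m\text{ active}}W_{mj}$. Then $\sum_j(kh_j-1)\le0$ and $u_j\le\max(h_j,\kappa)$. If $u_j>2\kappa$, then $\log(ku_j)\le kh_j-1$. If $u_j\le2\kappa$, then $\log(ku_j)\le-\log4\le kh_j-1-\frac13$. Summing over $j$ rules out the second case. Hence
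\[
2\kappa<u_j\le h_j\quad\text{for all }j,\qquad\text{and}\qquad\frac1n\sum_ju_j\le\frac1k .
\]

\paragraph{Spare rows are barely read.}
The read logits are unconstrained. Replacing $B_{j\cdot}$ by a single logit $2L$ on a row maximizing $W_{mj}$ multiplies $u_j$ by at least $1-M\lambda^2$. Minimality therefore gives $\|B_{j\cdot}\|=O(L)$.

Stationarity reads $\lambda B_{jm}=R_{jm}(W_{mj}/u_j-1)$. So for spare $m$ we have $B_{jm}<0$ and $R_{jm}/2\le\lambda|B_{jm}|\le R_{jm}$. Among spare rows $R_{jm}$ decreases as $|B_{jm}|$ grows, so their values $|B_{jm}|$ agree within a factor $2$. There are at least $M/2$ spare rows. Hence $|B_{jm}|=O(L/\sqrt M)=o(1)$, and $R_{jm}=o(\lambda)$ uniformly.

\paragraph{Spare rows are nearly uniform.}
Reset the logits of one spare row $m$ to zero. The new point is feasible, and each $u_j$ falls by at most $R_{jm}W_{mj}\le u_j/2$. The cross-entropy thus grows by at most $2\sum_jR_{jm}W_{mj}/u_j=o(\lambda)$. By minimality, $\|A_{m\cdot}\|=o(1)$, so $W_{mi}\le2/n<\kappa$. No constraint is tight, and the minimizer is a local minimum of the unconstrained objective. \qed

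\end{document}
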